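# On the Latent Dimension of Functions on Sets: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagstaff et al. (2019) showed that a model which sums continuous features of $M$ real inputs needs at least $M$ features to represent every continuous permutation-invariant function. The existing proofs rest on invariance of domain or the Borsuk–Ulam theorem. We give a short, self-contained proof that uses neither. With fewer than $M$ features, the largest input can range over an interval while the other inputs keep the sum on a fixed lattice. A lattice is countable, so the sum cannot determine the maximum. The existence of the compensating inputs comes down to evaluating one determinant.

## 1. Introduction

A common way to learn from unordered data is to encode each element separately, add the encodings, and decode the total (Zaheer et al., 2017). For $M$ real inputs, such a model has the form

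$$f(x_1,\dots,x_M)=\rho\Big(\sum_{i=1}^M\phi(x_i)\Big),\qquad \phi:\mathbb R\to\mathbb R^N,\quad \rho:\mathbb R^N\to\mathbb R. \tag{1}$$

The main theorem of Wagstaff et al. (2019, Theorem 4.1) says that continuous models of this form cannot represent all continuous permutation-invariant functions when $N<M$. Its proof ends by quoting the fact that $\mathbb R^M$ has no continuous injection into $\mathbb R^N$. That fact carries most of the difficulty. It is also more general than necessary, since it concerns arbitrary continuous maps, whereas the inner map in (1) is a sum of functions of one variable.

This paper makes two contributions.

1. We prove the theorem, for all $M>N$ and all continuous $\phi$, from calculus, linear algebra and Weierstrass approximation. There is no induction, injectivity lemma or algebraic topology. The whole proof is Lemma 4.2 and the short argument following it.
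2. We apply the same method to every order statistic, including the median, on any open interval.

For completeness, we also prove the matching statement that $N=M$ is sufficient. The supplementary proofs are in Appendix A, and the main proof does not depend on them.

## 2. Preliminaries

We first fix terminology and recall how the theorem was originally proved.

### 2.1. Definitions

**Definition 2.1.** A function on $\mathbb R^M$ is *permutation-invariant* if reordering its arguments never changes its value.

**Definition 2.2.** A function $f:\mathbb R^M\to\mathbb R$ is *continuously sum-decomposable via* $\mathbb R^N$ if (1) holds on $\mathbb R^M$ with $\phi$ and $\rho$ continuous. We call $N$ the *latent dimension*.

**Notation 2.3.** We write $\Phi(\mathbf x)=\sum_i\phi(x_i)$, and $e_1,\dots,e_d$ for the standard basis of $\mathbb R^d$. A function on $\mathbb R^d$ is *periodic* if it is invariant under translation by $\mathbb Z^d$.

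### 2.2. Background Theorems

The argument of Wagstaff et al. (2019) has three steps.

1. Show, by induction on the set size, that a decomposition of the maximum makes $\Phi$ injective on sets.
2. Restrict $\Phi$ to increasing tuples, which form a copy of $\mathbb R^M$.
3. Quote the non-existence of a continuous injection $\mathbb R^M\to\mathbb R^N$ for $N<M$.

We use none of these steps. Our main proof quotes only the following classical result.

**Theorem 2.4 (Weierstrass).** *A continuous function on $[0,1]$ is a uniform limit of polynomials. A continuous periodic function on $\mathbb R^d$ is a uniform limit of linear combinations of the exponentials $y\mapsto e^{2\pi i\,k\cdot y}$, $k\in\mathbb Z^d$.*

## 3. The Importance of Additivity

The idea is visible when $M=2$ and $N=1$. Suppose that $\phi(0)=0$ and $\phi(1)=1$. For every $t>1$, the intermediate value theorem gives $x\in[0,1]$ such that $\phi(t)+\phi(x)$ is an integer. If the model computes the maximum, then $\rho$ sends this integer to $t$. But there are uncountably many $t$ and only countably many integers.

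In higher dimensions, we need to know that $d$ inputs can steer a point of $\mathbb R^d$ onto a lattice. Here the sum in (1) helps twice. Each column of the Jacobian of $\Phi$ depends on only one input, and the exponential of a sum is a product with one factor per input. An exponential integrated against the Jacobian determinant therefore reduces to integrals in one variable.

## 4. Exact Function Representation

We prove the lower bound in the following form, which places no condition on $\rho$.

**Theorem 4.1.** *Let $M>N$, and let $\phi:\mathbb R\to\mathbb R^N$ be continuous. Then no function $\rho:\mathbb R^N\to\mathbb R$ satisfies*

$$\max(x_1,\dots,x_M)=\rho(\Phi(\mathbf x))\qquad\text{for all }\mathbf x\in\mathbb R^M. \tag{2}$$

*In particular, the maximum is a continuous permutation-invariant function on $\mathbb R^M$ that is not continuously sum-decomposable via $\mathbb R^N$.*

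The next lemma takes the place of the intermediate value theorem. Its statement is contained in work of Banakh, Jabłońska and Jabłoński (2018, proof of Theorem 4), who deduce it from topological dimension theory. We prove it by direct calculation.

**Lemma 4.2.** *Let $\gamma_1,\dots,\gamma_d:[0,1]\to\mathbb R^d$ be continuous, with $\gamma_j(1)-\gamma_j(0)=e_j$. Put $\Gamma(s)=\sum_j\gamma_j(s_j)$ and $K=\Gamma([0,1]^d)$. Then $K+\mathbb Z^d=\mathbb R^d$.*

*Proof.* The set $K+\mathbb Z^d$ is closed, because $K$ is compact.

Suppose first that the paths are continuously differentiable. We claim that every continuous periodic $g$ satisfies

$$\int_{[0,1]^d} g(\Gamma(s))\,\det\big(\gamma_1'(s_1),\dots,\gamma_d'(s_d)\big)\,ds=\int_{[0,1]^d}g(y)\,dy. \tag{3}$$

Both sides are linear in $g$ and respect uniform limits, so it suffices to take $g(y)=e^{2\pi i\,k\cdot y}$ with $k\in\mathbb Z^d$. Then $g(\Gamma(s))=\prod_j g(\gamma_j(s_j))$. Since the determinant is linear in each column, the left side of (3) equals

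$$\det(w_1,\dots,w_d),\qquad\text{where}\quad w_j=\int_0^1 g(\gamma_j(u))\,\gamma_j'(u)\,du\in\mathbb C^d .$$

If $k=0$, then $w_j=e_j$, and both sides of (3) equal $1$. If $k\neq0$, the fundamental theorem of calculus and periodicity give

$$2\pi i\;k^{\mathsf T}w_j=g(\gamma_j(1))-g(\gamma_j(0))=0\qquad\text{for every }j.$$

The matrix $(w_1,\dots,w_d)$ is therefore singular, and both sides equal $0$. This proves (3).

Now let $g(y)$ be the distance from $y$ to $K+\mathbb Z^d$. This function is continuous, periodic and non-negative, and it makes the left side of (3) vanish. Hence $g$ is identically zero, so $K+\mathbb Z^d=\mathbb R^d$.

For merely continuous paths, approximate each $\gamma_j$ uniformly within $\varepsilon$ by a polynomial path with the same endpoints (use Theorem 2.4 and add a small affine correction). By the case just proved, every point of $\mathbb R^d$ lies within $d\varepsilon$ of the closed set $K+\mathbb Z^d$. Let $\varepsilon\to0$. ∎

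*Proof of Theorem 4.1.* Suppose that (2) holds. Subtracting a constant from $\phi$ and translating the argument of $\rho$, we may assume $\phi(0)=0$. Choose a basis $\phi(a_1),\dots,\phi(a_d)$ of the span of $\phi(\mathbb R)$. Then $d\le N<M$, and $d\geq1$ because the maximum is not constant. Working in this basis, we have $\phi:\mathbb R\to\mathbb R^d$ and $\phi(a_j)=e_j$.

Let $T=\max_j|a_j|$ and take any $t>T$. Apply Lemma 4.2 to the paths $\gamma_j(u)=\phi(ua_j)$. Since $-\phi(t)\in K+\mathbb Z^d$, there is $s\in[0,1]^d$ with

$$\phi(t)+\phi(s_1a_1)+\dots+\phi(s_da_d)\in\mathbb Z^d .$$

As $d+1\le M$, this sum is $\Phi(\mathbf x)$ for the input $\mathbf x=(t,s_1a_1,\dots,s_da_d,0,\dots,0)\in\mathbb R^M$, whose maximum is $t$. By (2), $t\in\rho(\mathbb Z^d)$. The countable set $\rho(\mathbb Z^d)$ thus contains the interval $(T,\infty)$, a contradiction. ∎

The method does not depend on an unbounded domain, on repeated entries, or on the target being the largest entry.

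**Theorem 4.3 (Order statistics).** *Let $M>N$ and $1\le r\le M$. Let $I$ be a non-empty open interval, and let $\phi:I\to\mathbb R^N$ be continuous. Then no function $\rho$ satisfies $\rho(\Phi(\mathbf x))=x_r$ for all $x_1<\dots<x_M$ in $I$.*

The bound $N\ge M$ is sharp. The next statement covers both the fixed-size and the variable-size sufficiency theorems of Wagstaff et al. (2019, Theorems 4.3 and 4.4).

**Theorem 4.4 (Sufficiency).** *Let $M\geq1$. For $0\le m\le M$, let $f_m:\mathbb R^m\to\mathbb R$ be continuous and permutation-invariant, where $f_0$ is a constant. Then there are continuous $\phi:\mathbb R\to\mathbb R^M$ and $\rho:\mathbb R^M\to\mathbb R$ such that $f_m(\mathbf x)=\rho(\Phi(\mathbf x))$ for all $m\le M$ and $\mathbf x\in\mathbb R^m$.*

### 4.1. Discussion

The earlier arguments are brief once their topological input is granted. A complete account of them must also prove that input, typically through homology, degree theory or a combinatorial lemma on triangulations. In our proof, the corresponding work is the observation that $k^{\mathsf T}w_j=0$. This saving is possible because we use additivity, and we obtain no statement about general continuous maps.

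Like the original theorem, Theorem 4.1 concerns exact representation. We do not reprove the later lower bound for uniform approximation (Wagstaff et al., 2022), which requires a different target function.

### 4.2. Illustrative Example

Take $M=3$ and $\phi(x)=(x,x^2)$. The basis $\phi(1),\phi(-1)$ generates the lattice of integer pairs of equal parity. By Lemma 4.2, for every $t>1$ there are $u\in[0,1]$ and $v\in[-1,0]$ for which

$$(t+u+v,\;t^2+u^2+v^2)$$

belongs to this lattice. For instance, $t=3/2$ and $u,v=(-1\pm\sqrt5)/4$ give the point $(1,3)$. Some lattice point must arise from uncountably many values of $t$, and a decoder can return only one of them.

## 5. Related Work

Zaheer et al. (2017) used power sums to obtain continuous decompositions on $[0,1]^M$ with $N=M+1$. Wagstaff et al. (2019) lowered this to $M$ and proved necessity. The choice of the maximum as the target is theirs. Our proof of Theorem 4.4 varies the power-sum construction by including one negative power, which handles unbounded inputs of variable size.

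Later lower bounds also rely on topology. Corso et al. (2020) use Borsuk–Ulam to show that $M$ continuous aggregators are needed to distinguish multisets of size $M$. Amir et al. (2023) obtain bounds for injective sum encodings from invariance of domain. Wagstaff et al. (2022) treat uniform approximation, and Syed, Nambiar and Siegel (2026) treat vector inputs and Janossy pooling, both by means of Borsuk–Ulam. The last of these papers also places each input in its own region, as we do in Appendix A.1.

The closest precedent for Lemma 4.2 is Banakh et al. (2018). They show that a sum of $d$ continua in $\mathbb R^d$ with linearly independent chords has non-empty interior. Their proof establishes the covering by lattice translates, using a theorem of Holsztyński and Lifanov on separators in products. They also apply their result to a single set by choosing a basis inside it, as we do for $\phi(\mathbb R)$.

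Identity (3) is a case of the classical integral formula for the degree of a map, here a map of the torus. Deducing surjectivity from a signed Jacobian identity is likewise a known device (see Lax, 1999), and testing on exponentials is familiar from Weyl's equidistribution criterion. What we add is the one-determinant verification for sums of paths, together with the countability argument that turns it into the latent dimension bound. We are not aware of an earlier proof along these lines.

## 6. Conclusions

The need for $M$ latent dimensions follows from the additive form of the model by elementary means. If there are fewer features than inputs, one input remains free after the others have moved the sum onto a lattice, and a lattice has too few points to record its value. It would be interesting to know whether the approximation lower bound has an equally direct proof.

## References

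Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023. arXiv:2306.06529.

Banakh, T., Jabłońska, E., and Jabłoński, W. The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbb R^n$. arXiv:1805.01997, 2018.

Corso, G., Cavalleri, L., Beaini, D., Liò, P., and Veličković, P. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020. arXiv:2004.05718.

Lax, P. D. Change of variables in multiple integrals. *American Mathematical Monthly*, 106(6):497–501, 1999.

Syed, A., Nambiar, A., and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Posner, I., and Osborne, M. On the limitations of representing functions on sets. *ICML*, 2019. arXiv:1901.09006.

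Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., and Posner, I. Universal approximation of functions on sets. *Journal of Machine Learning Research*, 23, 2022. arXiv:2107.01959.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. Deep Sets. *NeurIPS*, 2017.

## A. Proofs of Supplementary Theorems

### A.1. Theorem 4.3

*Proof.* Suppose that such a $\rho$ exists. For a non-empty open interval $J\subseteq I$, let

$$V(J)=\operatorname{span}\{\phi(b)-\phi(a):a,b\in J\}.$$

Choose $J$ so that $V=V(J)$ has the least possible dimension $d$. Take disjoint non-empty open subintervals $J_1<\dots<J_M$ of $J$. By minimality, $V(J_j)=V$ for every $j$.

Since $d\le N<M$, we can choose a set $S$ of $d$ indices different from $r$. For each $j\in S$ in turn, pick $a_j,b_j\in J_j$ such that $\phi(b_j)-\phi(a_j)$ lies outside the span of the differences already picked. These differences form a basis of $V$. Let $\Lambda$ be the set of their integer combinations. For $j\notin S$, fix any $a_j\in J_j$.

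Apply Lemma 4.2 in this basis to the paths

$$\gamma_j(u)=\phi\big(a_j+u(b_j-a_j)\big)-\phi(a_j)\in V,\qquad j\in S.$$

For every $t\in J_r$ we have $\phi(t)-\phi(a_r)\in V$, so there are $x_j\in J_j$, for $j\in S$, with

$$\phi(t)-\phi(a_r)+\sum_{j\in S}\big(\phi(x_j)-\phi(a_j)\big)\in\Lambda .$$

(If $d=0$, this holds trivially with $\Lambda=\{0\}$.) Put $x_r=t$, and $x_j=a_j$ for the remaining indices. Then $x_1<\dots<x_M$ and $\Phi(\mathbf x)\in\Phi(\mathbf a)+\Lambda$. The countable set $\rho(\Phi(\mathbf a)+\Lambda)$ therefore contains $J_r$, a contradiction. ∎

### A.2. Theorem 4.4

*Proof.* For $M=1$, take $\phi=f_1-f_0$ and $\rho(z)=z+f_0$. For $M\ge2$, take

$$\phi(x)=\big(e^{-x},e^{x},e^{2x},\dots,e^{(M-1)x}\big).$$

We first show that $\Phi(\mathbf x)$ determines the length $m\le M$ of $\mathbf x$ and its entries up to order. Put $u_j=e^{x_j}>0$ and $p_k=\sum_j u_j^k$. Let $\sigma_k$ be the $k$-th elementary symmetric polynomial in the $u_j$, with $\sigma_0=1$ and $\sigma_k=0$ for $k>m$. Newton's identities

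$$k\sigma_k=\sum_{l=1}^k(-1)^{l-1}\sigma_{k-l}\,p_l$$

do not involve $m$, so they recover $\sigma_1,\dots,\sigma_{M-1}$ from $\Phi(\mathbf x)$. To recover $\sigma_M$, consider three cases.

- If $m\le M-2$, then $p_{-1}\sigma_{M-1}=0\le\sigma_{M-2}$.
- If $m=M-1$, then $p_{-1}\sigma_{M-1}=\sigma_{M-2}$.
- If $m=M$, then $p_{-1}\sigma_{M-1}=\sigma_M\,p_{-1}^2>\sigma_M\sum_{j<l}(u_ju_l)^{-1}=\sigma_{M-2}$.

Thus $\sigma_M=\sigma_{M-1}/p_{-1}$ when $p_{-1}\sigma_{M-1}>\sigma_{M-2}$, and $\sigma_M=0$ otherwise. So $\Phi(\mathbf x)$ determines the polynomial $\prod_j(1+u_jz)=\sum_{k=0}^M\sigma_kz^k$, and hence the multiset of inputs.

Let $D$ be the disjoint union of $\mathbb R^0,\dots,\mathbb R^M$, and let $f:D\to\mathbb R$ equal $f_m$ on $\mathbb R^m$. By the above and permutation invariance, $f=\rho_0\circ\Phi$ for a unique function $\rho_0$ on $\Phi(D)$.

A bound on the first two coordinates of $\Phi(\mathbf x)$ bounds every $|x_j|$. Preimages of compact sets under $\Phi$ are therefore compact, so $\Phi$ maps closed sets to closed sets. In particular, $\Phi(D)$ is closed. Moreover, $\rho_0$ is continuous, because $\rho_0^{-1}(C)=\Phi(f^{-1}(C))$ is closed for every closed $C\subseteq\mathbb R$.

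Tietze's theorem states that a continuous real function on a closed subset of a metric space extends continuously to the whole space. Extending $\rho_0$ to $\mathbb R^M$ gives the required $\rho$. ∎
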